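# A Single-Potential Proof of the Regret Bound for Online Active Ensembling

Claude

*Autonomous unpublished manuscript*

## Abstract

Online active ensembling combines a lightweight rating model with an expensive LLM judge using occasional human labels. Ghari et al. (2026) introduced this procedure in their Exp-Eval framework and proved that it has sublinear regret against the best fixed ensemble. Their proof analyzes a multiplicative update and a gradient update separately. We observe that, in log-odds coordinates, the two updates form one additive step in $\mathbb{R}^3$. The regret bound then follows from one Taylor inequality for one nonnegative function. The proof invokes no earlier regret bound and recovers the full theorem, for the same algorithm, with slightly smaller constants.

## 1 Introduction

Automated evaluators must balance accuracy against the cost of consulting a large model or a human annotator. Exp-Eval (Ghari et al., 2026) does this by learning two things online: how often to call a teacher model, and how to combine the teacher's rating with that of a small rating module. Its main theoretical result, Theorem B.1, bounds the expected regret of this procedure against the best linear ensemble in hindsight.

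Such guarantees are usually proved in two stages. First, an exponential-weights argument compares the algorithm with its own changing ensemble. Second, a gradient-descent argument compares that ensemble with the best fixed one. Each stage has its own one-step estimate and its own sum over time.

This paper gives a **single-potential proof** that compares the algorithm directly with the fixed ensemble. The algorithm uses its two multiplicative weights only through their ratio, and the logarithm of that ratio is updated additively, just as the ensemble weights are. One estimate therefore covers both updates. We contribute the following:

- **A One-Stage Proof:** The argument consists of a Taylor inequality, the mean and second moment of one step, and a telescoping sum.
- **The Full Guarantee:** No assumption is added, and every term of the resulting bound is at most the corresponding term of the original.

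## 2 Related Work

**Two-stage regret analyses** The closest work is the proof of Ghari et al. (2026, Appendix C.2), which is the only earlier proof of this theorem that we know. It combines an Exp3-style analysis (Auer et al., 2002) with the analysis of online gradient descent (Zinkevich, 2003). Shen et al. (2019) obtain a bound of the same shape for exponential weights over gradient-descent learners with full feedback. Importance weighting of randomly queried labels is standard in label-efficient prediction (Cesa-Bianchi et al., 2005). Our argument differs from the two-stage route in that it proves no intermediate regret bound.

**Potential-based analyses** Our ingredients are classical. Bounding regret by a Taylor expansion of a smooth potential is the method of Cesa-Bianchi and Lugosi (2003), developed further by Gordon (2006) and Abernethy et al. (2014). Describing a two-expert algorithm by the difference between the experts' cumulative payoffs appears, for example, in Even-Dar et al. (2008). Our potential is a relative entropy, as in Freund and Schapire (1999), plus a squared distance, as in Zinkevich (2003). Sums of this kind are familiar from mirror descent on product spaces (Nemirovski et al., 2009). Our contribution is to apply the method to the joint state of this algorithm, in coordinates where it needs only elementary calculus.

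## 3 Proposed Analysis with a Single Potential

At each step $t=1,\dots,T$ there is a teacher rating $\hat r_{a,t}$, a rating-module prediction $\hat r_{m,t}$, and a human label $r_t$. The sequence of these values is arbitrary and fixed. If it is drawn independently of the algorithm's randomness, we condition on it. Write $\hat{\boldsymbol r}_t=(\hat r_{a,t},\hat r_{m,t})$. Under a loss function $L$, the ensemble with weights $\boldsymbol\omega\in\mathbb R^2$ incurs the loss

$$f_t(\boldsymbol\omega):=L(\boldsymbol\omega^\top\hat{\boldsymbol r}_t,\,r_t).$$

### 3.1 Online Ensemble Learning

We recall the algorithm of Ghari et al. (2026). It has a learning rate $\eta>0$, an exploration coefficient $\epsilon\in(0,1]$, and a labeling probability $s\in(0,1]$. As in the original analysis, it starts from $\boldsymbol\omega_1=\boldsymbol 0$ and equal weights $w_{e,1}=w_{m,1}>0$. At step $t$ it sets

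$$p_t=\frac{w_{e,t}}{w_{e,t}+w_{m,t}},\qquad \psi_t=(1-\epsilon)p_t+\frac{\epsilon}{2}. \tag{1}$$

It calls the teacher with probability $\psi_t$ and, independently, requests the label with probability $s$. Let $\mathbf 1_a$ and $\mathbf 1_l$ be the indicators of these two events. The final rating $\tilde r_{e,t}$ is $\boldsymbol\omega_t^\top\hat{\boldsymbol r}_t$ if the teacher is called, and $\hat r_{m,t}$ otherwise.

The losses of these two ratings are $\ell_{e,t}=f_t(\boldsymbol\omega_t)$ and $\ell_{m,t}=L(\hat r_{m,t},r_t)$. Let $\boldsymbol g_t$ be the gradient of $f_t$ at $\boldsymbol\omega_t$, or a subgradient chosen by a fixed rule. The algorithm forms the estimates

$$\hat\ell_{e,t}=\frac{\mathbf 1_l\mathbf 1_a}{s\psi_t}\,\ell_{e,t},\qquad \hat\ell_{m,t}=\frac{\mathbf 1_l}{s}\,\ell_{m,t},\qquad \hat{\boldsymbol g}_t=\frac{\mathbf 1_l\mathbf 1_a}{s\psi_t}\,\boldsymbol g_t, \tag{2}$$

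and updates

$$w_{e,t+1}=w_{e,t}e^{-\eta\hat\ell_{e,t}},\qquad w_{m,t+1}=w_{m,t}e^{-\eta\hat\ell_{m,t}},\qquad \boldsymbol\omega_{t+1}=\boldsymbol\omega_t-\eta\hat{\boldsymbol g}_t. \tag{3}$$

### 3.2 Bounding the Regret

The next theorem compares this algorithm with any fixed ensemble.

**Theorem 3.1.** *Suppose that, for every $t$, the function $f_t$ is convex and that, almost surely, $\ell_{e,t},\ell_{m,t}\in[0,1]$ and $\|\boldsymbol g_t\|\le G$. Then, for every $\boldsymbol u\in\mathbb R^2$,*

$$\sum_{t=1}^T\mathbb E\big[L(\tilde r_{e,t},r_t)\big]-\sum_{t=1}^T f_t(\boldsymbol u)\le\frac{2\ln2+\|\boldsymbol u\|^2}{2\eta}+\left(\frac\epsilon2+\frac{\eta}{s\epsilon}\Big(1+\frac\epsilon2+G^2\Big)\right)T. \tag{4}$$

Appendix A contains the proof. Take $\boldsymbol u$ to be a minimizer $\boldsymbol\omega^*$ of $\sum_t f_t$, and enlarge both occurrences of $\epsilon/2$ to $\epsilon$. The right side of (4) becomes

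$$\frac{2\ln2+\|\boldsymbol\omega^*\|^2}{2\eta}+\left(\epsilon+\frac{\eta}{s\epsilon}\big(1+\epsilon+G^2\big)\right)T,$$

which is exactly the bound in Theorem B.1 of Ghari et al. (2026). Requiring $\epsilon\in(0,1]$ loses nothing: that bound is infinite at $\epsilon=0$, and for $\epsilon>1$ it exceeds the trivial bound $T$ for losses in $[0,1]$. For fixed $s$ and $G$ and bounded $\|\boldsymbol\omega^*\|$, the choices $\eta=T^{-2/3}$ and $\epsilon=T^{-1/3}$ give regret $\mathcal O(T^{2/3})$.

We assume boundedness only at the points the algorithm visits, which is also all that the original proof uses. The distinction matters because a convex function bounded on all of $\mathbb R^2$ is constant. Our proof does not rely on that degenerate reading of the hypothesis.

## 4 Comparison of Proofs

The original proof has eighteen displayed formulas: ten for the multiplicative weights, six for the ensemble weights, and two to combine them. Some of that length can be removed by following the textbook proofs for Hedge and online gradient descent (Hazan, 2019). Table 1 therefore compares our proof with this streamlined two-stage route.

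| Task | Two-stage route | This paper |
|---|---|---|
| One step of $w_{e,t},w_{m,t}$ | Expand the ratio of total weights, then apply $e^{-x}\le1-x+x^2/2$ and $\ln(1+x)\le x$ | Taylor inequality (5) |
| One step of $\boldsymbol\omega_t$ | Expand a squared distance | Already covered by (5) |
| Final state | Bound the total weight below by one expert's weight, and drop a squared distance | $\Phi\ge0$ |
| Telescoping sums | Two | One |
| Intermediate regret bounds | Two | None |

*Table 1: Steps in the two arguments. Both also use convexity, a correction for exploration, and the first two moments of the estimates in (2).*

## 5 Conclusion

We showed that the regret guarantee for online active ensembling follows from one Taylor inequality. The proof also accounts for each term in (4). The first is the initial potential divided by $\eta$, the second pays for the gap between $\psi_t$ and $p_t$, and the third pays for the second moment of the step.

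## A Proofs

### A.1 Proof of Theorem 3.1

*Proof.* Let $\boldsymbol x_t=\big(\ln(w_{m,t}/w_{e,t}),\,\boldsymbol\omega_t\big)\in\mathbb R^3$. Then $\boldsymbol x_1=\boldsymbol 0$, and (3) gives $\boldsymbol x_{t+1}=\boldsymbol x_t-\eta\boldsymbol v_t$ with $\boldsymbol v_t=(\hat\ell_{m,t}-\hat\ell_{e,t},\,\hat{\boldsymbol g}_t)$. Define

$$\Phi(z,\boldsymbol\omega)=\ln(1+e^z)+\tfrac12\|\boldsymbol\omega-\boldsymbol u\|^2\ \ge 0 .$$

Its gradient at $\boldsymbol x_t$ is $(1-p_t,\,\boldsymbol\omega_t-\boldsymbol u)$. Its Hessian is $\operatorname{diag}\big(e^z/(1+e^z)^2,\,1,\,1\big)\preceq I$ everywhere. Writing $\mathbb E_t$ for expectation given the history before step $t$, Taylor's theorem yields

$$\mathbb E_t[\Phi(\boldsymbol x_{t+1})]\le\Phi(\boldsymbol x_t)-\eta\,\nabla\Phi(\boldsymbol x_t)^\top\mathbb E_t[\boldsymbol v_t]+\frac{\eta^2}{2}\,\mathbb E_t\|\boldsymbol v_t\|^2. \tag{5}$$

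The estimates in (2) are unbiased, and $|\psi_t-p_t|\le\epsilon/2$ by (1). Using $|\ell_{m,t}-\ell_{e,t}|\le1$ and the convexity of $f_t$,

$$\begin{aligned}
\nabla\Phi(\boldsymbol x_t)^\top\mathbb E_t[\boldsymbol v_t]
&=(1-p_t)(\ell_{m,t}-\ell_{e,t})+\boldsymbol g_t^\top(\boldsymbol\omega_t-\boldsymbol u)\\
&\ge(1-\psi_t)(\ell_{m,t}-\ell_{e,t})-\frac\epsilon2+\ell_{e,t}-f_t(\boldsymbol u)\\
&=\mathbb E_t\big[L(\tilde r_{e,t},r_t)\big]-f_t(\boldsymbol u)-\frac\epsilon2 .
\end{aligned} \tag{6}$$

Since both loss estimates are nonnegative and $\psi_t\ge\epsilon/2$,

$$\mathbb E_t\|\boldsymbol v_t\|^2\le\mathbb E_t\big[\hat\ell_{m,t}^2+\hat\ell_{e,t}^2+\|\hat{\boldsymbol g}_t\|^2\big]\le\frac1s+\frac{1+G^2}{s\psi_t}\le\frac{2}{s\epsilon}\Big(1+\frac\epsilon2+G^2\Big). \tag{7}$$

Insert (6) and (7) into (5), divide by $\eta$, take expectations, and sum over $t$. The potential terms telescope to $\big(\Phi(\boldsymbol 0)-\mathbb E[\Phi(\boldsymbol x_{T+1})]\big)/\eta\le\big(\ln2+\tfrac12\|\boldsymbol u\|^2\big)/\eta$, and (4) follows. $\square$

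## B Limitations

First, the contribution is a simpler proof by classical methods. It improves the constants only slightly and leaves the $T^{2/3}$ rate unchanged.

Second, Theorem 3.1 keeps the original assumption that the ensemble's losses lie in $[0,1]$, which the unconstrained update (3) does not enforce. One remedy is to project $\boldsymbol\omega_{t+1}$ onto a closed convex set $K$ containing $\boldsymbol 0$. For $\boldsymbol u\in K$, this projection cannot increase $\Phi$, so (5), and hence (4), remains valid. For the absolute loss, with ratings and labels in $[0,1]$ and $K=\{(\omega_a,\omega_m)\ge\boldsymbol 0:\omega_a+\omega_m\le1\}$, the assumptions then hold automatically with $G=\sqrt2$. This variant competes only with ensembles in $K$.
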